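# Achievable Regret Curves for Infinite-Armed Bandits with Bernoulli Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Bernoulli bandit with infinitely many arms whose means are drawn from a known prior. We assume only that 1 belongs to the support of the prior and is not an atom. Up to a factor $1+o(1)$, we determine which regret bounds a single algorithm can meet at all time horizons simultaneously: they are those that dominate a cost curve of an explicit ski rental problem. At one fixed horizon, this extends the optimality theorem of Bonald and Proutière from power tails to all such priors. For an unknown horizon, it shows that the regret can always be kept within a factor $e/(e-1)+o(1)$ of the known-horizon optimum, and that this factor is needed for some prior. For power tails with a mild remainder condition, it reduces the second-order behaviour of the regret to an oscillation criterion. In particular, for the uniform prior, some algorithm has regret at most $2\sqrt n-\lambda\sqrt n/(\ln n)^2$ for all large $n$ if and only if $\lambda\le1$.

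## 1 Introduction

**Motivation.** A player who faces an unlimited supply of arms pays about one failure for each arm she tries. In return, she improves the arm that she eventually keeps. The best compromise depends on the horizon $n$, and an algorithm tuned for one horizon may be poor at another. A lower bound at a single horizon says nothing about this conflict. We therefore study the whole curve $n\mapsto E(R_n)$, where $R_n$ is the number of failures up to time $n$.

**Related work.** For the uniform prior, Berry et al. [1] placed the optimal regret between $\sqrt{2n}$ and $2\sqrt n$. Bonald and Proutière [2] closed this gap with their two-target algorithm. More generally, when $P(\theta>1-x)\sim\alpha x^\beta$ as $x\to0$, they identified the optimal regret for a known horizon as
$$\Big(\frac{\beta+1}{\alpha}\Big)^{\frac1{\beta+1}}n^{\frac\beta{\beta+1}}(1+o(1)).$$
For an unknown horizon, their algorithm approaches $Cn^\rho$, where
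$$\rho=\frac\beta{\beta+1},\qquad C=\frac{\beta+1}{\beta}\Big(\frac\beta\alpha\Big)^{\frac1{\beta+1}}.$$
They conjectured that $C$ is optimal among algorithms for which $E(R_n)/n^\rho$ converges. Chan and Hu [3] treated more general rewards, for a known horizon and a prior density with power behaviour. The benchmark $V(n)$ used below appears in their Lemma 1. Herschkorn et al. [6] allow general priors, but their criterion is the long-run average reward.

We also draw on online computation. The ratio $e/(e-1)$ for ski rental is due to Karlin et al. [8]. Lotker et al. [10] extended it to additive multislope ski rental, and showed that it suffices to randomize between consecutive slopes. We use both ideas.

**Our contribution.** Assume that the prior has 1 in its support and no atom at 1. We associate with it an explicit convex function $\varphi$. With each nondecreasing sequence $c=(c_t)$ of numbers at least 1, we associate the curve
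$$J_n(c)=c_n+\sum_{t=1}^n\varphi(c_t).$$
Our main result (Proposition 2 and Theorem 1) states that there is a sequence $\varepsilon_n\to0$, depending only on the prior, with the following two properties.

- For every $c$, some algorithm satisfies $E(R_n)\le(1+\varepsilon_n)J_n(c)$ for all $n$.
- For every algorithm, some $c$ satisfies $E(R_n)\ge(1-\varepsilon_n)J_n(c)$ for all $n$.

When the tail of the prior is of polynomial order, $\varepsilon_n$ decays polynomially. We derive three consequences.

1. The optimal regret for a known horizon is equivalent to $V(n)=\min_cJ_n(c)$, with no regularity assumption on the tail (Theorem 2). This contains the known-horizon result of [2].
2. For power tails satisfying condition (3) below, the bound $Cn^\rho$ can be strictly beaten at all large horizons at once, and we determine by how much (Proposition 3, Theorem 3 and Corollary 1). For the uniform prior, the frontier is
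$$2\sqrt n-\frac{\sqrt n}{(\ln n)^2}-\frac{\sqrt n}{(\ln n\,\ln\ln n)^2}-\frac{\sqrt n}{(\ln n\,\ln\ln n\,\ln\ln\ln n)^2}-\cdots$$
Each truncation is an upper bound on the regret of some algorithm for all large $n$. This becomes false if the last correction term retained is multiplied by any $\lambda>1$.
3. Over all the priors considered, the worst asymptotic price of an unknown horizon is exactly $e/(e-1)$ (Proposition 4 and Theorem 4).

## 2 Model

The arms $k=1,2,\dots$ have i.i.d. means $\theta_k$. We work with the failure rates $\mu_k=1-\theta_k$. Given these rates, all outcomes are independent, and each play of arm $k$ fails with probability $\mu_k$. An algorithm selects the arm $I_t$ at time $t$ from past observations. It may use the prior, randomize, and return to earlier arms. The regret $R_n$ is the number of failures in the first $n$ rounds, so that $E(R_n)=\sum_{t\le n}E(\mu_{I_t})$. An algorithm designed for a known horizon is a special case, continued arbitrarily after that horizon.

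Let $G(x)=P(\mu\le x)$. Throughout the paper, we assume that
$$G(0)=0,\qquad G(x)>0\ \text{ for all }x>0. \tag{1}$$
(If $G(0)>0$, changing arm after each failure gives bounded regret.) Some statements use one of the following stronger conditions, for some $\alpha,\beta>0$, as $x\to0$:
$$G(x)\asymp x^\beta, \tag{2}$$
$$G(x)=\alpha x^\beta\big(1+O(|\ln x|^{-3})\big). \tag{3}$$
Condition (3) holds for all beta priors.

Let $H(x)=E(x-\mu)^+=\int_0^xG(y)\,dy$. For $s>0$ and $c\ge1$, define
$$\zeta(s)=H^{-1}(1/s),\qquad V(s)=s\zeta(s),\qquad \varphi(c)=\max_{x\ge0}\,\big(x-cH(x)\big).$$
A *schedule* is a nondecreasing sequence $c=(c_t)_{t\ge1}$ with $c_1\ge1$, and $J_n(c)$ is defined as in the introduction. In the language of ski rental, $c_t$ is the amount invested by time $t$, and $\varphi(c_t)$ is the rent that remains to be paid in round $t$.

Let $L$ be the number of successes of an arm before its first failure, and let $\pi_\ell=P(L\ge\ell)=E(\theta^\ell)$. This sequence is positive and decreases strictly to 0. Under (2), we have $\pi_\ell\asymp\ell^{-\beta}$, $\zeta(s)\asymp s^{-1/(\beta+1)}$ and $V(s)\asymp s^{\rho}$.

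We call a nonnegative function $f(z)$ *small* if it depends only on the prior, is bounded, tends to 0 as $z\to\infty$ and, when (2) holds, is $O(z^{-\gamma})$ for some $\gamma>0$. Sums and positive powers of small functions are small. So is $f(g(z))$ when $f$ and $1/g$ are small. Every small function is bounded above by a nonincreasing small function. In Section 4, the constants in $O(\cdot)$ depend only on the prior.

## 3 Preliminary results

We start with three lemmas, about the rent, a random walk and a differential inequality.

**Lemma 1** *The function $\varphi$ is convex and nonincreasing, with values in $(0,1]$. If $cG(y)\ge1$, the maximum defining $\varphi(c)$ is attained in $[0,y]$. For all $y,s>0$,*
$$\varphi\Big(\frac1{G(y)}\Big)=y-\frac{H(y)}{G(y)}=E(\mu\mid\mu\le y),\qquad V(s)=\min_{c\ge1}\,\big(c+s\varphi(c)\big),$$
*and the minimum is attained at $c^*(s)=1/G(\zeta(s))$.*

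*Proof.* The function $x-cH(x)$ is concave, with right derivative $1-cG(x)$. This locates its maximum and gives the first identity. The bounds on $\varphi$ follow from $G(0)=0$ and $G(1)=1$. As a maximum of nonincreasing affine functions of $c$, $\varphi$ is convex and nonincreasing. Taking $x=\zeta(s)$ gives $c+s\varphi(c)\ge V(s)$, with equality at $c=c^*(s)$ by the first identity. ∎

It follows that $V$ is concave and nondecreasing, that $V(s)\ge c^*(s)\ge1$, and that $1/V$ is small. Moreover, for every schedule,
$$J_n(c)\ge c_n+n\varphi(c_n)\ge V(n). \tag{4}$$

**Lemma 2** *Let $S_j$ be the sum of $j$ independent Bernoulli variables with parameter $\mu\in(0,1]$, and let $0<\delta\le1/2$.*

*(i) If $\mu\le xe^{-\delta}$, then $P(S_j>\delta^{-2}+xj\text{ for some }j)\le\delta\mu/x$.*

*(ii) We have $\sum_{j\ge0}\mu\,P(S_j\le\delta^{-2}+e^{-\delta}\mu j)\le6\delta^{-3}$.*

*Proof.* (i) Let $\lambda=\ln(x/\mu)\ge\delta$. Then $E(e^{\lambda S_1})=1+x-\mu\le e^{x-\mu}\le e^{\lambda x}$, so $e^{\lambda(S_j-xj)}$ is a supermartingale. By Ville's maximal inequality, the probability is at most
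$$e^{-\lambda/\delta^2}\le\frac\mu x\,e^{\delta-1/\delta}\le\frac{\delta\mu}x,$$
where we used $e^{-1/\delta}\le\delta/e$.

(ii) Let $\lambda=\delta^2$. We have
$$1-e^{-\lambda}-\lambda e^{-\delta}\ge\lambda\big(\delta-\delta^2/2-\lambda/2\big)\ge\delta^3/2.$$
Markov's inequality applied to $e^{-\lambda S_j}$ therefore bounds the $j$-th probability by $e^{1-\mu j\delta^3/2}$. The sum is at most $e(\mu+2\delta^{-3})\le6\delta^{-3}$. ∎

**Lemma 3** *Let $v$ be continuously differentiable on a half-line $[u_0,\infty)$. If $v'(u)\ge\kappa v(u)^2-Mu^{-2}$ for some constants $\kappa,M>0$, then $v(u)=O(1/u)$.*

*Proof.* The function $\xi(w)=e^wv(e^w)$ satisfies $\xi'\ge\xi+\kappa\xi^2-M$. Hence there is $\xi_0>0$ such that $\xi'\ge\kappa\xi^2/2$ whenever $|\xi|\ge\xi_0$. If $\xi$ ever exceeded $\xi_0$, it would blow up in finite time. Since $\xi$ increases when it is below $-\xi_0$, it is also bounded below. ∎

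## 4 Regret curves

### 4.1 Algorithm

For each integer $\ell\ge4$, let
$$\delta_\ell=\tfrac12\pi_\ell^{1/4},\qquad x_\ell=\ell^{-2},\qquad x_\ell^\pm=x_\ell e^{\pm\delta_\ell}.$$
The algorithm takes as input a nondecreasing sequence of integer *levels* $\ell_t\ge4$. It starts with arm 1 and never returns to an arm.

> At time $t$, keep the current arm if it has not failed yet. Otherwise, let $L$ be the length of its first run of successes, $j$ the number of its plays since its first failure, and $S_j$ the number of failures among these $j$ plays. Keep the arm if
> $$L\ge\ell_t\quad\text{and}\quad S_j\le\delta_L^{-2}+jx_{\ell_t}. \tag{5}$$
> If (5) does not hold, play the next arm.

The first condition is the first target of [2]. The second is checked after every play, as in [3]. Its tolerance $\delta_L^{-2}$ depends on the arm's own first run and not on time. As a result, the tests at different levels are nested, and the algorithm never needs a restart.

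### 4.2 Regret analysis

Call an arm *$\ell$-stable* if $L\ge\ell$ and $S_j\le\delta_L^{-2}+jx_\ell$ for all $j\ge0$. Such an arm is not dropped while the level is at most $\ell$. Let $\eta_\ell=1/\ell+\delta_\ell\le3/4$. We have $P(L<\ell\mid\mu)\le\ell\mu$, and $\delta_L\le\delta_\ell$ when $L\ge\ell$. Lemma 2(i) then gives
$$P(\text{not $\ell$-stable}\mid\mu)\le\eta_\ell\,\mu/x_\ell\qquad\text{for }\mu\le x_\ell^-. \tag{6}$$
The mean index $a_\ell$ of the first $\ell$-stable arm is nondecreasing in $\ell$ and satisfies
$$\frac1{\pi_\ell}\le a_\ell\le\frac1{(1-\eta_\ell)G(x_\ell^-)}. \tag{7}$$
Define
$$A_\ell=\inf_{i\ge4}\big((1+384\delta_i)a_\ell+192a_i\big),\qquad B_\ell=e^{2\delta_\ell}(1+\eta_\ell)\,E(\mu\mid\mu\le x_\ell^+).$$

**Proposition 1** *For any nondecreasing sequence of levels and all $n\ge1$,*
$$E(R_n)\le A_{\ell_n}+\sum_{t=1}^nB_{\ell_t}.$$

*Proof.* We split $\sum_t\mu_{I_t}$ according to whether $\mu_{I_t}\le x^+_{\ell_t}$ or not.

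*Rounds with $\mu_{I_t}\le x_{\ell_t}^+$.* Fix $t$ and write $\ell=\ell_t$. Let $k$ be the first arm with $\mu_k\le x_\ell^+$. It has the law of an arm conditioned on $\mu\le x_\ell^+$. The variable $\mu_{I_t}1_{\{\mu_{I_t}\le x_\ell^+\}}$ never exceeds $x_\ell^+$. If arm $k$ is $\ell$-stable, then $I_t\le k$ and this variable is at most $\mu_k$.

Now condition on $\mu_k=\mu$. If $\mu\le x_\ell^-$, the conditional mean of the variable is at most $\mu(1+e^{\delta_\ell}\eta_\ell)$ by (6). If $\mu>x_\ell^-$, it is at most $x_\ell^+\le e^{2\delta_\ell}\mu$. Its mean is therefore at most $B_\ell$.

*Rounds with $\mu_{I_t}>x_{\ell_t}^+$.* Let $\sigma_k$ be the time at which arm $k$ is first played. It is determined by arms $1,\dots,k-1$, so it is independent of arm $k$. Condition on $\sigma_k\le n$ and on the level $\ell_{\sigma_k}=\ell$.

The plays of arm $k$ up to and including its first failure contribute at most $\mu(L+1)$, which has mean 1. A later play, made at time $t$, requires (5). Hence $L\ge\ell_t\ge\ell$ and, in the rounds under consideration,
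$$x_{\ell_t}<e^{-\delta_{\ell_t}}\mu\le e^{-\delta_L}\mu.$$
Such a play can thus occur only if $L\ge\ell$ and $S_j\le\delta_L^{-2}+e^{-\delta_L}\mu j$. Given $(\mu,L)$, the outcomes after the first failure are i.i.d. By Lemma 2(ii), the later plays contribute on average at most
$$6E\big(\delta_L^{-3}1_{\{L\ge\ell\}}\big)=48\sum_{j\ge\ell}(\pi_j-\pi_{j+1})\pi_j^{-3/4}\le48\int_0^{\pi_\ell}\frac{dw}{w^{3/4}}=384\delta_\ell.$$
The total contribution of these rounds is therefore at most
$$E\sum_k1_{\{\sigma_k\le n\}}\big(1+384\delta_{\ell_{\sigma_k}}\big).$$
For any $i\ge4$, the expected number of arms started at a level at most $i$ does not exceed $a_i$. Since $\delta_\ell\le1/2$, the last display is at most $(1+384\delta_i)a_{\ell_n}+192a_i$. Taking the infimum over $i$ completes the proof. ∎

For an irregular prior, $G(x_\ell^+)$ may be much larger than $G(x_\ell^-)$, and level $\ell$ may then be inefficient. The next lemma shows that there are enough efficient levels.

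**Lemma 4** *Let $W(s)=\inf_{\ell\ge4}(A_\ell+sB_\ell)$ for $s>0$. The function $(W(s)/V(s)-1)^+$ is small.*

*Proof.* The quantity $A_\ell/a_\ell-1=\inf_i(384\delta_i+192a_i/a_\ell)$ is bounded and tends to 0. Under (2), taking $i$ of order $\ell^{1/4}$ and using (7) shows that it decays polynomially. By (7) and Lemma 1, there is thus a nonincreasing small function $\omega_0$ such that
$$A_\ell\le\frac{1+\omega_0(\ell)}{G(x_\ell^-)},\qquad B_\ell\le(1+\omega_0(\ell))\,\varphi\Big(\frac1{G(x_\ell^+)}\Big).$$

The ratio $W/V$ is bounded on bounded sets, so we may take $s$ large. Write $\zeta=\zeta(s)$, and let
$$h=\lfloor(2\zeta)^{-1/2}\rfloor,\qquad d=2\delta_h+2/h,\qquad r=\lfloor d^{-1/2}\rfloor,\qquad y_i=\zeta e^{id}\quad(0\le i\le r).$$
For large $s$, we have $h\ge4$, $r\ge1$ and $y_r\le e^{\sqrt d}\zeta\le2\zeta\le x_h$. By the pigeonhole principle, some $i\in\{1,\dots,r\}$ satisfies
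$$\frac1{G(y_{i-1})}-\frac1{G(y_i)}\le\frac1{rG(\zeta)}\le\frac{V(s)}r.$$
Let $\ell$ be the largest integer with $x_\ell\ge y_{i-1}e^{\delta_h}$. Then $\ell\ge h$ and $x_\ell/x_{\ell+1}\le e^{2/h}$, so that $y_{i-1}\le x_\ell^-\le x_\ell^+\le y_i$. Using Lemma 1 and $sH(y_i)\ge1$, we obtain
$$\frac{W(s)}{1+\omega_0(h)}\le\frac{V(s)}r+\frac1{G(y_i)}+s\Big(y_i-\frac{H(y_i)}{G(y_i)}\Big)\le\frac{V(s)}r+sy_i\le\Big(\frac1r+e^{\sqrt d}\Big)V(s).$$
Since $1/h$, $d$ and $1/r$ are small functions of $s$, the result follows. ∎

**Proposition 2** *Under (1), there is a small sequence $\varepsilon_n$ with the following property. For every schedule $c$, the algorithm with suitable random levels satisfies*
$$E(R_n)\le(1+\varepsilon_n)J_n(c)\qquad\text{for all }n\ge1.$$

*Proof.* The sequence $A_\ell$ is nondecreasing and unbounded, while $B_\ell$ is positive and tends to 0. The lower boundary of the convex hull of the points $(A_\ell,B_\ell)$ is therefore the graph of a convex, strictly decreasing, piecewise linear function $\psi$ on $[A_4,\infty)$. Its vertices are among these points, and they occur in increasing order of $\ell$.

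Following [10], we randomize between consecutive vertices using a single uniform variable $U$ on $[0,1]$. For $b\ge A_4$, write $b=(1-w)A_i+wA_j$, where $i<j$ index consecutive vertices and $0\le w<1$. Let $\ell(b)=j$ if $U<w$, and $\ell(b)=i$ otherwise. Then $\ell(b)$ is nondecreasing in $b$, and
$$E(A_{\ell(b)})=b,\qquad E(B_{\ell(b)})=\psi(b).$$
If the corresponding edge has slope $-1/s$, then $b+s\psi(b)=W(s)$.

For $c\ge1$, define
$$\omega(c)=\sup\big\{(W(s)/V(s)-1)^+:W(s)\ge c\big\}.$$
This function is nonincreasing. It is small by Lemma 4, because $W(s)\le A_4+sB_4$. Suppose that $b\ge A_4$ and $b\ge(1+\omega(c))c$. With $s$ as above, we have $W(s)\ge b\ge c$, and so
$$b+s\psi(b)=W(s)\le(1+\omega(c))\big(c+s\varphi(c)\big)\le b+s(1+\omega(c))\varphi(c).$$
Hence
$$\psi(b)\le(1+\omega(c))\varphi(c). \tag{8}$$

Given the schedule, let
$$\hat c_t=\max\{c_t,\sqrt{V(t)}\},\qquad b_t=A_4+\max_{t'\le t}\,(1+\omega(\hat c_{t'}))\hat c_{t'},$$
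and use the levels $\ell_t=\ell(b_t)$. Proposition 1, applied conditionally on $U$, and (8) give
$$E(R_n)\le b_n+\sum_{t=1}^n\big(1+\omega(\sqrt{V(t)})\big)\varphi(c_t).$$
Let $\nu=\lceil\sqrt{V(n)}\rceil$. Distinguishing whether $\hat c_{t'}\le\sqrt{V(n)}$ or not, we find
$$b_n\le\big(1+\omega(\sqrt{V(n)})\big)c_n+O(\nu).$$
In the sum, the terms with $t\le\nu$ contribute $O(\nu)$. In the other terms, $\omega(\sqrt{V(t)})\le\omega(\sqrt{V(\nu)})$. Finally, (4) gives $\nu/J_n(c)\le2/\sqrt{V(n)}$. All relative errors are thus bounded by small functions of $n$ that do not depend on $c$. ∎

### 4.3 Lower bound

We now consider an arbitrary algorithm. It may, for instance, leave an arm that has never failed. Let $m_t\le t$ be the expected number of arms that have failed at least once in the first $t$ rounds, and let $\bar\mu=E(\mu)=1-\pi_1$.

**Lemma 5** *For any algorithm and all integers $n,\ell\ge1$,*
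$$E(R_n)\ge\Big(1-\pi_\ell-\frac1{\ell\bar\mu}\Big)m_n+\sum_{t=1}^n\varphi\Big(\max\Big\{\frac{m_t}{1-\pi_\ell},\frac1{G(\ell^{-2})}\Big\}\Big).$$

*Proof.* Draw in advance the outcome sequences of all arms and the internal randomness of the algorithm. Consider the modified run in which all outcomes of arm $k$ are replaced by successes, and let $N_k(t)$ be the number of plays of arm $k$ in its first $t$ rounds. This variable is independent of $\mu_k$ and of the outcomes of arm $k$.

The true and modified runs select the same arms until the first failure of arm $k$ has been observed. Hence, for $j\le L_k+1$, arm $k$ is played at least $j$ times by time $t$ if and only if $N_k(t)\ge j$. In particular,
$$m_t=\sum_kE\big(1-\pi_{N_k(t)}\big). \tag{9}$$

Say that arm $k$ is *screened* at time $t$ if it has been played at least $\min(L_k+1,\ell)$ times by then. Given $N_k(t)=N$ and $\mu_k=\mu$, this has probability 1 if $N\ge\ell$, and $1-(1-\mu)^N$ otherwise. In both cases, the probability is nondecreasing in $\mu$, and its average over $\mu$ is at most $(1-\pi_N)/(1-\pi_\ell)$. Since $(x-\mu)^+$ is nonincreasing in $\mu$, Chebyshev's covariance inequality and (9) give, for all $x\ge0$,
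$$E\sum_k(x-\mu_k)^+1_{\{k\text{ screened at time }t\}}\le\frac{m_tH(x)}{1-\pi_\ell}. \tag{10}$$

Let $D_t$ be the event that arm $I_t$ is not screened at time $t-1$. This event is determined before the outcome of round $t$ is seen. The failures that occur in such rounds are exactly the first failures of the arms with $L_k<\ell$. Their expected number up to time $n$ is
$$\sum_kE\big(1-\pi_{\min(N_k(n),\ell)}\big)\ge(1-\pi_\ell)m_n. \tag{11}$$
Each arm accounts for at most $\ell$ such rounds, so (9) also yields
$$\sum_{t=1}^nP(D_t)\le\ell\sum_kP(N_k(n)\ge1)\le\frac{\ell m_n}{\bar\mu}. \tag{12}$$

It remains to count the failures in the other rounds. Let $c$ be the argument of $\varphi$ in the $t$-th term of the statement. By Lemma 1, $\varphi(c)=x-cH(x)$ for some $x\le\ell^{-2}$. Using $\mu\ge x-(x-\mu)^+$ and (10), we get
$$E\big(\mu_{I_t}1_{D_t^c}\big)\ge x\,(1-P(D_t))-cH(x)\ge\varphi(c)-\ell^{-2}P(D_t).$$
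We sum over $t$, apply (12) and add (11). ∎

**Theorem 1** *Under (1), there is a small sequence $\varepsilon_n$ with the following property. For every algorithm, there is a schedule $c$ such that*
$$E(R_n)\ge(1-\varepsilon_n)J_n(c)\qquad\text{for all }n\ge1.$$

*Proof.* Let $\nu(n)=\lceil\sqrt{V(n)}\rceil$. Let $h(n)$ be the largest integer $h\ge1$ such that $1/G(h^{-2})\le\sqrt{V(\nu(n))}$. Both sequences are nondecreasing, and their reciprocals are small. Define the schedule
$$c_t=\max\Big\{\sqrt{V(t)},\ \max_{s\le t}\frac{m_s}{1-\pi_{h(s)}}\Big\}.$$
Apply Lemma 5 with $\ell=h(n)$. For $\nu(n)\le t\le n$, the argument of $\varphi$ in that lemma is at most $c_t$. Since $0<\varphi\le1$,
$$E(R_n)\ge\Big(1-\pi_{h(n)}-\frac1{h(n)\bar\mu}\Big)m_n+\sum_{t=1}^n\varphi(c_t)-\nu(n).$$
Separating $s\le\nu(n)$ from $s>\nu(n)$ in the definition of $c_n$, and using $m_s\le s$, we also have
$$c_n\le\nu(n)+\frac{\nu(n)}{\bar\mu}+\frac{m_n}{1-\pi_{h(\nu(n))}}.$$
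Let $f(n)=\pi_{h(n)}+1/(h(n)\bar\mu)+\pi_{h(\nu(n))}$, which is small. The two inequalities give
$$E(R_n)\ge(1-f(n))J_n(c)-O(\nu(n)),$$
the bound being trivial when $f(n)\ge1$. We conclude by (4). ∎

From now on, $\varepsilon_n$ denotes a small sequence that is valid in both Proposition 2 and Theorem 1.

## 5 Known time horizon

**Theorem 2** *Under (1), for all $n\ge1$, the infimum of $E(R_n)$ over all algorithms lies between $(1-\varepsilon_n)V(n)$ and $(1+\varepsilon_n)V(n)$.*

*Proof.* The lower bound follows from Theorem 1 and (4). For the upper bound, apply Proposition 2 to the constant schedule $c_t=c^*(n)$, for which $J_n(c)=V(n)$. ∎

If $G(x)\sim\alpha x^\beta$, then $V(n)\sim((\beta+1)/\alpha)^{1/(\beta+1)}n^\rho$, and we recover the result of [2]. The theorem also covers tails that are not powers. For instance, $G(x)=1/\ln(e/x)$ gives $V(n)\sim\ln n$, and $G(x)=e^{1-1/x}$ gives $V(n)\sim n/\ln n$.

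## 6 Unknown time horizon: power tails

In this section we assume (3), so that $\varepsilon_n=O(n^{-\gamma})$ for some $\gamma>0$. Let $q$ be a continuously differentiable function with $|q(u)|+|q'(u)|=O(u^{-2})$ as $u\to\infty$. We ask whether some algorithm satisfies
$$E(R_n)\le Cn^\rho\Big(1-q(\ln n)+O\big((\ln n)^{-3}\big)\Big). \tag{13}$$
We show that this is the case if and only if, for some constant $K$, the equation
$$f''(u)+\frac\beta2\big(q(u)-Ku^{-3}\big)f(u)=0 \tag{14}$$
is *nonoscillatory*, that is, has a solution that is positive for all large $u$.

Any maximizer $x$ in the definition of $\varphi(c)$ satisfies $G(x^-)\le1/c\le G(x)$, where $G(x^-)$ is the left limit. By (3), it follows that
$$\varphi(c)=\varphi_0(c)\big(1+O((\ln c)^{-3})\big),\qquad\text{where }\varphi_0(c)=\rho(\alpha c)^{-1/\beta}. \tag{15}$$
We use the change of variables
$$u=\ln t,\qquad c(t)=C(1-\rho)t^\rho z(u),\qquad Y(t)=C\rho\,t^\rho y(u).$$
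Since $\varphi_0(c(t))=C\rho^2t^{\rho-1}z^{-1/\beta}$, the relation $Y'(t)=\varphi_0(c(t))$ is equivalent to
$$y'=\rho\big(z^{-1/\beta}-y\big). \tag{16}$$
Moreover, $c(t)+Y(t)=Ct^\rho\big((1-\rho)z+\rho y\big)$.

### 6.1 Regret analysis

**Proposition 3** *Assume (3). If (14) is nonoscillatory for some $K$, then some algorithm satisfies (13).*

*Proof.* Let $f$ be an eventually positive solution, and let $v=-2f'/(\beta f)$. Then
$$v'=\frac\beta2v^2+q-Ku^{-3}.$$
By Lemma 3, $v=O(1/u)$. The equation then shows that $v'$ and $v''$ are $O(u^{-2})$.

Set $y=1+v$ and $z=(1+v+v'/\rho)^{-\beta}$, so that (16) holds. Since $z\to1$ and $z'\to0$, the function $c(t)$ is increasing and at least 1 beyond some $t_0$. We take the schedule $c_t=c(\max(t,t_0))$. By (15),
$$J_n(c)\le c(n)+Y(n)+O\big(n^\rho(\ln n)^{-3}\big).$$
A Taylor expansion gives
$$z=1-\beta\Big(v+\frac{v'}\rho\Big)+\frac{\beta(\beta+1)}2v^2+O(u^{-3}).$$
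Since $(1-\rho)\beta=\rho$ and $(1-\rho)(\beta+1)=1$, we obtain
$$(1-\rho)z+\rho y=1-v'+\frac\beta2v^2+O(u^{-3})=1-q+O(u^{-3}).$$
The result now follows from Proposition 2. ∎

### 6.2 Lower bound

**Theorem 3** *Assume (3). If some algorithm satisfies (13), then (14) is nonoscillatory for some $K$.*

*Proof.* By Theorem 1, there is a schedule such that $J_n(c)$ also satisfies the bound (13). By (4), both $c_n$ and $n\varphi(c_n)$ are $O(n^\rho)$. In view of (15), this forces $c_n\asymp n^\rho$.

Let $c(t)$ be the linear interpolation of the schedule, and let $Y(t)=\int_1^t\varphi_0(c(s))\,ds$. By monotonicity and (15),
$$c(t)+Y(t)\le J_{\lceil t\rceil}(c)+O\big(t^\rho(\ln t)^{-3}\big).$$
In the new variables, (16) holds, $y\ge0$, and $z$ is bounded away from 0. Moreover, for some constant $K_1$ and all large $u$,
$$(1-\rho)z+\rho y\le1-p,\qquad\text{where }p(u)=q(u)-K_1u^{-3}.$$
Let $v=y-1$ and
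$$\bar z=\frac{1-p-\rho y}{1-\rho}=1-\beta v-(\beta+1)p.$$
Then $\bar z\ge z$, and $\bar z$ stays in a compact subset of $(0,\infty)$. By (16),
$$v'\ge\rho\bar z^{-1/\beta}-\rho y=p+\Psi(\bar z),\qquad\text{where }\Psi(w)=\rho w^{-1/\beta}+(1-\rho)w-1.$$
We have $\Psi''>0$, $\Psi(1)=\Psi'(1)=0$ and $\Psi''(1)=1/\beta$. Hence $\Psi(\bar z)$ is at least a positive multiple of $(\bar z-1)^2$. Since $p=O(u^{-2})$, Lemma 3 applies and gives $v=O(1/u)$.

We can now expand $\Psi(\bar z)=\beta v^2/2+O(u^{-3})$. For some $K$ and all large $u$, we thus have
$$v'-\frac\beta2v^2\ge q-Ku^{-3}.$$
The positive function $g=\exp(-\frac\beta2\int v)$ solves
$$g''+\frac\beta2\Big(v'-\frac\beta2v^2\Big)g=0,$$
and the coefficient of this equation dominates that of (14). By Sturm's comparison theorem, a nontrivial solution of (14) has at most one zero for large $u$. ∎

Let $\Lambda_1(u)=u$, $\Lambda_2(u)=u\ln u$, $\Lambda_3(u)=u\ln u\,\ln\ln u$, and so on. For $k\ge1$ and $\lambda\in\mathbb R$, let
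$$Q_{k,\lambda}=\sum_{i=1}^{k-1}\Lambda_i^{-2}+\lambda\Lambda_k^{-2}.$$
We use the following classical fact: *the equation $f''+\frac14Q_{k,\lambda}f=0$ is nonoscillatory if and only if $\lambda\le1$.* See Kneser [9] for $k=1$, and Hartman [5] and Hille [7] for general $k$.

**Corollary 1** *Assume (3), and let $k\ge1$ and $\lambda\in\mathbb R$. There is an algorithm such that*
$$E(R_n)\le Cn^\rho\Big(1-\frac{Q_{k,\lambda}(\ln n)}{2\beta}\Big)\qquad\text{for all large }n$$
*if and only if $\lambda\le1$.*

*Proof.* Note that $u^{-3}=o(\Lambda_i^{-2})$ for every $i$. If $\lambda\le1$, apply Proposition 3 with $q=Q_{k+1,1}/(2\beta)$ and $K=0$. The additional term $\Lambda_{k+1}^{-2}$ absorbs the remainder in (13).

If $\lambda>1$, take $q=Q_{k,\lambda}/(2\beta)$ and $1<\lambda'<\lambda$. For every $K$, the coefficient in (14) eventually exceeds $Q_{k,\lambda'}/4$. By Sturm's comparison theorem, (14) is oscillatory, so Theorem 3 rules out the bound. ∎

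For the uniform prior, $\alpha=\beta=1$ and $C=2$, which gives the frontier displayed in the introduction. The corollary implies that $\limsup E(R_n)/n^\rho\ge C$ for every algorithm under (3), in agreement with the conjecture of [2]. It also shows that the constant $C$ can be approached from below, at the sharp rate $(\ln n)^{-2}$.

## 7 Unknown time horizon: arbitrary priors

### 7.1 Regret analysis

The next schedule is a continuous version of the ski rental strategy of [8, 10].

**Proposition 4** *Under (1), some algorithm satisfies*
$$E(R_n)\le(1+\varepsilon_n)\frac e{e-1}V(n)\qquad\text{for all }n\ge1.$$

*Proof.* By Lemma 1, for almost every $s$,
$$V'(s)=\varphi(c^*(s)),\qquad V(s)-sV'(s)=c^*(s).$$
Fix $n$ and let $g(w)=wV(n/w)=n\zeta(n/w)$. This function is concave and tends to 0 as $w\to0$, and $g'(w)=c^*(n/w)$ almost everywhere.

Let $T$ have density $e^w/(e-1)$ on $(0,1)$. Then $c_t=E(c^*(t/T))$ is finite and defines a schedule. Since $\varphi(c^*(\cdot))$ is nonincreasing,
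$$\sum_{t=1}^n\varphi(c^*(t/w))\le\int_0^nV'(t/w)\,dt\le g(w).$$
By Jensen's inequality,
$$J_n(c)\le\frac1{e-1}\int_0^1\big(g'(w)+g(w)\big)e^w\,dw=\frac e{e-1}V(n).$$
We conclude by Proposition 2. ∎

### 7.2 Lower bound

**Theorem 4** *Let $y_i=2^{-i^2}$, and consider the prior given by $P(\mu=y_i)=y_i-y_{i+1}$ for $i\ge0$. For every algorithm,*
$$\limsup_{n\to\infty}\frac{E(R_n)}{V(n)}\ge\frac e{e-1}.$$

*Proof.* Suppose that the upper limit is less than some $r$, which we may take larger than 1. By Theorem 1, there are a schedule $c$ and a constant $M$ such that $J_n(c)\le rV(n)+M$ for all $n$.

Let $i\to\infty$. We have $G(y_i)=y_i$ and $H(y_i)\sim y_iy_{i+1}$. Set $N=1/H(y_i)$ and $Z=Ny_i\sim1/y_{i+1}$. Lemma 1 gives $V(s)\le1/y+sy$ for $y\in\{y_i,y_{i+1}\}$. Hence, uniformly in $0<\tau\le2$,
$$V(\lceil\tau N\rceil)\le Z\big(\min(\tau,1)+o(1)\big).$$
Taking $x=y_i$ in the definition of $\varphi$ gives $\varphi(c)\ge(Z/N)(1-c/Z)^+$. The nondecreasing function $w(\tau)=c_{\lceil\tau N\rceil}/Z$ therefore satisfies, uniformly in $0<\tau\le2$,
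$$w(\tau)+\int_0^\tau(1-w)^+\le r\min(\tau,1)+o(1). \tag{17}$$
For $\tau\le1$, Gronwall's lemma yields $w(\tau)\le(r-1)(e^\tau-1)+o(1)$. Thus
$$\int_0^1(1-w)^+\ge1-(r-1)(e-2)-o(1).$$
By monotonicity, we also have $w(2)+\int_1^2(1-w)^+\ge1$. Using (17) at $\tau=2$ and letting $i\to\infty$, we obtain $2-(r-1)(e-2)\le r$, that is, $r\ge e/(e-1)$. ∎

## 8 Conclusion

For every known prior satisfying (1), the infinite-armed Bernoulli bandit is equivalent, up to a factor $1+o(1)$ and at all horizons simultaneously, to a deterministic ski rental problem. Under (3), the equivalence is accurate enough to give every term of the iterated-logarithm frontier for an unknown horizon. We have not optimized the exponent of the error $\varepsilon_n$, and Corollary 1 does not specify the horizon from which its bound applies. Both questions remain to be studied.

## References

[1] D. A. Berry, R. W. Chen, A. Zame, D. C. Heath and L. A. Shepp. Bandit problems with infinitely many arms. *Annals of Statistics*, 25(5):2103–2116, 1997.

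[2] T. Bonald and A. Proutière. Two-target algorithms for infinite-armed bandits with Bernoulli rewards. *Advances in Neural Information Processing Systems*, 2013.

[3] H. P. Chan and S. Hu. Infinite arms bandit: optimality via confidence bounds. *Statistica Sinica*, doi:10.5705/ss.202020.0242. arXiv:1805.11793.

[4] P. Hartman. *Ordinary Differential Equations*. Wiley, 1964. (Chapter XI contains the Sturm comparison theorem used in Section 6.)

[5] P. Hartman. On the linear logarithmico-exponential differential equation of the second order. *American Journal of Mathematics*, 70:764–779, 1948.

[6] S. J. Herschkorn, E. Peköz and S. M. Ross. Policies without memory for the infinite-armed Bernoulli bandit under the average-reward criterion. *Probability in the Engineering and Informational Sciences*, 10:21–28, 1996.

[7] E. Hille. Non-oscillation theorems. *Transactions of the American Mathematical Society*, 64:234–252, 1948.

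[8] A. R. Karlin, M. S. Manasse, L. A. McGeoch and S. Owicki. Competitive randomized algorithms for nonuniform problems. *Algorithmica*, 11:542–571, 1994.

[9] A. Kneser. Untersuchungen über die reellen Nullstellen der Integrale linearer Differentialgleichungen. *Mathematische Annalen*, 42:409–435, 1893.

[10] Z. Lotker, B. Patt-Shamir and D. Rawitz. Rent, lease or buy: randomized algorithms for multislope ski rental. *STACS*, 2008. arXiv:0802.2832.
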